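\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\cb}{\mathbb{C}}
\newcommand{\Hd}{\mathbb{H}_d}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\ \mbox{ such that }\ }
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Tangent Inequality\\ for Moment Relaxations of $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the lower bounds on $f$-divergences that Bach derived from the moment matrices of a feature vector. His central result is that, for operator convex $f$, a problem with infinitely many semidefinite constraints has a closed-form value, which places the sum-of-squares bound above the divergences of quantum information theory. We give an elementary proof. The optimal matrices are read off from a subgradient, as one reads off a tangent line, and a single plane rotation shows that they are feasible. The argument starts from the definition of operator convexity, and needs no duality over matrix-valued measures, no integral representation, and no derivatives of matrix functions. It covers singular matrices, and also yields the comparison between the standard and maximal quantum divergences.
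\end{abstract}

\section{Introduction}

Many measures of discrepancy in statistics and machine learning are $f$-divergences, that is, of the form
\begin{equation}
\label{eq:D}
D(p\|q)=\int_\X f\Big(\frac{dp}{dq}(x)\Big)dq(x),
\end{equation}
for a convex function $f$ and two finite positive measures $p,q$ on a set $\X$. The example to keep in mind is $f(t)=t\log t-t+1$, which gives the Kullback-Leibler divergence. Given a feature map $\varphi:\X\to\cb^d$, Bach~\cite{bach} proposed convex relaxations for two tasks.

\begin{itemize}
\item[(1)] \textbf{Bounding divergences from below:} Only the integrals $A$ and $B$ of $\varphi\varphi^\ast$ under $p$ and $q$ are known. The best bound $D^{\rm OPT}$ is relaxed into a sum-of-squares (SOS) bound $D^{\rm SOS}$, and then into a ``quantum'' bound $D^{\rm QT}$. The last one is tractable, and comparable to known quantum divergences, because of the identity
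\begin{equation}
\label{eq:intro}
\begin{split}
&\sup_{M,N}\ \big\{\tr[MA]+\tr[NB]\ :\ \forall r>0,\ rM+N\preccurlyeq f(r)V\big\}\\
&\hspace*{4cm}=\ \tr\big[VB^{1/2}f(B^{-1/2}AB^{-1/2})B^{1/2}\big],
\end{split}
\end{equation}
valid for $f$ operator convex and $V\succcurlyeq0$. The case $V=I$ is due to Matsumoto~\cite[Section~9.1]{matsumoto}.

\item[(2)] \textbf{Bounding partition functions from above:} Each of these lower bounds gives, by Fenchel conjugation, an upper bound that can be used for variational inference.
\end{itemize}

The difficulty lies in \eq{intro}. The proof in~\cite{bach}, which follows~\cite{matsumoto}, uses strong duality to pass to a minimization over matrix-valued measures on $\rb_+$. It then approximates these measures by discrete ones and applies the operator Jensen inequality~\cite{hansenpedersen}. The maximizers are identified afterwards by differentiating a spectral function. The minimization side of Matsumoto's theory has been revisited in~\cite{lanier,buscemi}.

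Another way to construct feasible points is to write $f$ as a mixture of weighted $\chi^2$ functions and complete a square for each of them, as done in~\cite{bach2026} for a closely related bound. This moves the difficulty to the integral representation of operator convex functions, a form of L\"owner's theorem~\cite[Chapter~V]{bhatia}.

\paragraph{Contributions.}
For $d=1$, \eq{intro} only says that a convex function lies above its tangents. We show that the same proof works for all $d$. The matrix tangent inequality is Lemma~\ref{lemma:tangent}, proved in half a page in Appendix~\ref{app:lemma}, and \eq{intro} follows in a few lines in \mysec{closed}. The only outside facts used for \eq{intro} are the spectral theorem and the existence of subgradients for a finite convex function on an open convex set. The ordering of the relaxations (\mysec{order}) and the bounds on partition functions (\mysec{partition}) are then obtained by comparing feasible sets.

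The results themselves are not new, and two ingredients are borrowed. The idea that the optimal $M$ is a gradient is from~\cite{matsumoto}, and the first step of Appendix~\ref{app:lemma} is the averaging argument of Davis~\cite{davis}. Moreover, Lemma~\ref{lemma:tangent} is a derivative-free form of a positivity condition that goes back to Kraus~\cite{kraus}. Our contribution is the direct verification of feasibility, which makes the dual problem unnecessary.

We first recall the divergences in \mysec{review}, and the relaxations in \mysec{relax}, where the full result is stated.

\section{Review of classical and quantum $f$-divergences}
\label{sec:review}

Throughout, $f:(0,+\infty)\to\rb_+$ is convex and differentiable, with $f(1)=0$. We set $f(0)=\lim_{t\to0^+}f(t)\in[0,+\infty]$ and $0\cdot\infty=0$. Constraints are written for $r>0$; the one at $r=0$, included in~\cite{bach}, follows by continuity if $f(0)$ is finite and is void otherwise. We denote by $\Hd$ the space of $d\times d$ Hermitian matrices, with the trace inner product and the L\"owner order~$\preccurlyeq$.

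\paragraph{Classical divergences.}
The perspective of $f$ is defined on $\rb_+^2$ by $\bar f(a,b)=bf(a/b)$ for $b>0$, and $\bar f(a,0)=a\lim_{t\to+\infty}f(t)/t$. It has the classical representation~\cite[Section~13]{rockafellar}
\begin{equation}
\label{eq:persp}
\bar f(a,b)=\sup_{v,w\in\rb}\ av+bw\st\forall r>0,\ rv+w\leqslant f(r),
\end{equation}
and is thus sublinear and lower semicontinuous. As usual, we let $D(p\|q)=\int_\X\bar f\big(\frac{dp}{d\mu},\frac{dq}{d\mu}\big)d\mu$ with $\mu=p+q$, which is \eq{D} when $dp/dq$ exists.

\paragraph{Quantum divergences.}
The function $f$ is \emph{operator convex} when $f(\lambda X+(1-\lambda)Y)\preccurlyeq\lambda f(X)+(1-\lambda)f(Y)$ for all $\lambda\in[0,1]$ and all positive definite $X,Y$ of any common size. For $A,B\succ0$ with eigendecompositions $A=\sum_i\alpha_iu_iu_i^\ast$ and $B=\sum_j\beta_jv_jv_j^\ast$, let
\[
Q(A,B)=B^{1/2}f(B^{-1/2}AB^{-1/2})B^{1/2}.
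\]
The \emph{maximal}~\cite{matsumoto} and \emph{standard}~\cite{petz} divergences are
\[
D_{\max}(A\|B)=\tr[Q(A,B)],\qquad D_{\rm standard}(A\|B)=\sum_{i,j=1}^d\bar f(\alpha_i,\beta_j)\,|u_i^\ast v_j|^2.
\]
For singular $A,B\succcurlyeq0$, these quantities, and $\tr[VQ(A,B)]$ for $V\succcurlyeq0$, are understood as the limits in $[0,+\infty]$ of their values at $(A+\eps I,B+\eps I)$ when $\eps\to0^+$ (see~\cite{hiaimosonyi}). For $D_{\rm standard}$ the limit is the sum above. For $\tr[VQ(A,B)]$, we show in \mysec{closed} that it exists and agrees with the explicit formula when $B\succ0$.

\section{Review of moment relaxations}
\label{sec:relax}

As in~\cite{bach}, the set $\X$ is compact, and $\varphi:\X\to\cb^d$ is continuous with $\|\varphi(x)\|=1$ for all $x$. We write $\Sigma_p=\int_\X\varphi(x)\varphi(x)^\ast dp(x)$, denote by $\mathcal V\subset\Hd$ the real span of all $\varphi(x)\varphi(x)^\ast$, and let $\widehat{\mathcal K}=\{\Sigma\in\mathcal V:\ \Sigma\succcurlyeq0,\ \tr[\Sigma]=1\}$. For $V\succcurlyeq0$, the left-hand side of \eq{intro} is
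\begin{equation}
\label{eq:Phi}
\Phi_V(A,B)=\sup_{M,N\in\Hd}\ \tr[MA]+\tr[NB]\st\forall r>0,\ rM+N\preccurlyeq f(r)V.
\end{equation}
With $p,q$ ranging over finite positive Borel measures, the three bounds of~\cite{bach} are
\begin{align}
\notag D^{\rm OPT}(A\|B)&=\inf_{p,q}\ D(p\|q)\st\Sigma_p=A,\ \Sigma_q=B,\\
\notag D^{\rm SOS}(A\|B)&=\sup_{M,N\in\Hd}\ \tr[MA]+\tr[NB]\\[-.1cm]
\label{eq:SOS}&\hspace*{1.5cm}\st\forall r>0,\ \forall\Sigma\in\widehat{\mathcal K},\ \tr[\Sigma(rM+N)]\leqslant f(r),\\
\notag D^{\rm QT}(A\|B)&=\sup_{V\in\Hd}\ \Phi_V(A,B)\st V\succcurlyeq0,\ V-I\in\mathcal V^\perp.
\end{align}
We gather the main results of~\cite{bach} in one statement. Part (a) contains its Lemmas~1 and~2, part (b) is the ordering of its Table~1, and part (c) is its Eq.~(15).

\begin{theorem}[Bach~\cite{bach}]
\label{th:main}
Let $f$ be operator convex and $A,B\succcurlyeq0$.
\begin{itemize}
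\item[(a)] For all $V\succcurlyeq0$, we have $\Phi_V(A,B)=\tr[VQ(A,B)]$. In particular, $\Phi_I(A,B)=D_{\max}(A\|B)$ and
\[
D^{\rm QT}(A\|B)=\sup_{V\succcurlyeq0,\ V-I\in\mathcal V^\perp}\ \tr[VQ(A,B)].
\]
\item[(b)] At $(A,B)$, we have $D^{\rm OPT}\geqslant D^{\rm SOS}\geqslant D^{\rm QT}\geqslant D_{\max}\geqslant D_{\rm standard}$. Thus all five are lower bounds on $D(p\|q)$ whenever $\Sigma_p=A$ and $\Sigma_q=B$.
\item[(c)] Even without operator convexity, $D^{\rm OPT}(A\|B)$ is equal to\footnote{In~\cite{bach}, $D(p\|q)$ is defined when $dp/dq$ exists. Keeping only such pairs can only increase $D^{\rm OPT}$, so (b) is unaffected, and nothing changes if $f(t)/t\to+\infty$. Otherwise (c) requires the convention of \mysec{review}: for $d=1$, $A=1$, $B=0$ and $f(t)=2(\sqrt t-1)^2$, the supremum is $2$, and no pair with a density is feasible.}
\begin{equation}
\label{eq:dual}
\sup_{M,N\in\Hd}\tr[MA]+\tr[NB]\ \mbox{ such that }\forall r>0,\ \forall x\in\X,\ \varphi(x)^\ast(rM+N)\varphi(x)\leqslant f(r).
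\end{equation}
\end{itemize}
\end{theorem}

\section{Closed form based on a tangent inequality}
\label{sec:closed}

In this section, we prove part (a), starting with $A,B\succ0$. Let $T=B^{-1/2}AB^{-1/2}\succ0$ and $W=B^{1/2}VB^{1/2}\succcurlyeq0$, so that $\tr[VQ(A,B)]=\tr[Wf(T)]$. Replacing $M$ and $N$ in \eq{Phi} by $B^{-1/2}MB^{-1/2}$ and $B^{-1/2}NB^{-1/2}$ leads to
\begin{equation}
\label{eq:white}
\Phi_V(A,B)=\sup_{M,N\in\Hd}\ \tr[MT]+\tr[N]\st\forall r>0,\ rM+N\preccurlyeq f(r)W.
\end{equation}

\paragraph{Upper bound.}
Given an eigendecomposition $T=\sum_i\lambda_ie_ie_i^\ast$, every feasible pair satisfies
\begin{equation}
\label{eq:upper}
\tr[MT]+\tr[N]=\sum_{i=1}^de_i^\ast(\lambda_iM+N)e_i\leqslant\sum_{i=1}^df(\lambda_i)\,e_i^\ast We_i=\tr[Wf(T)].
\end{equation}

\paragraph{Attaining the bound.}
When $d=1$, equality holds for the tangent to $r\mapsto Wf(r)$ at $T$, whose slope $M$ is a subgradient and whose intercept is $N=Wf(T)-MT$. We make the same choice in general. The function $X\mapsto\tr[Wf(X)]$ is finite and convex on the open cone of positive definite matrices, because $f$ is operator convex and $W\succcurlyeq0$. It thus has a subgradient $M\in\Hd$ at $T$, that is,
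\begin{equation}
\label{eq:sub}
\forall X\succ0,\qquad\tr[Wf(X)]-\tr[MX]\ \geqslant\ \tr[Wf(T)]-\tr[MT].
\end{equation}
For $N$ we take the Hermitian part of $Wf(T)-MT$:
\begin{equation}
\label{eq:N}
N=\tfrac12\big(Wf(T)+f(T)W-MT-TM\big).
\end{equation}
Taking traces gives $\tr[MT]+\tr[N]=\tr[Wf(T)]$. The next lemma, proved in Appendix~\ref{app:lemma}, says that this pair is feasible, which establishes (a) for $A,B\succ0$.

\begin{lemma}[Tangent inequality]
\label{lemma:tangent}
Let $f$ be operator convex, $T\succ0$ and $W\succcurlyeq0$. If $M,N\in\Hd$ satisfy \eq{sub} and \eq{N}, then $rM+N\preccurlyeq f(r)W$ for all $r>0$.
\end{lemma}

For example, for $f(t)=\frac12(t-1)^2$, the gap $f(r)W-rM-N$ is equal to $\frac12(rI-T)W(rI-T)$.

\paragraph{Singular matrices.}
Let now $A,B\succcurlyeq0$, and fix any $E\succ0$. The constraint at $r=1$ in \eq{Phi} is $M+N\preccurlyeq0$. Thus, for each feasible pair, the objective at $(A+\eps E,B+\eps E)$ increases to the objective at $(A,B)$ when $\eps$ decreases to zero. Since the suprema over $\eps$ and over $(M,N)$ commute,
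\[
\Phi_V(A,B)=\lim_{\eps\to0^+}\Phi_V(A+\eps E,B+\eps E)=\lim_{\eps\to0^+}\tr[VQ(A+\eps E,B+\eps E)].
\]
Taking $E=I$ completes the proof of (a). If $B\succ0$, we may also take $E=B$. The last trace is then $(1+\eps)\sum_if\big(\frac{\lambda_i+\eps}{1+\eps}\big)e_i^\ast We_i$, and its limit is the explicit expression $\sum_if(\lambda_i)e_i^\ast We_i=\tr[Wf(T)]$.

\section{Ordering of the relaxations}
\label{sec:order}

Equations (\ref{eq:Phi}), (\ref{eq:SOS}) and (\ref{eq:dual}) have the same objective, so that part (b) comes down to comparing constraints.

\paragraph{Exact and SOS bounds.}
If $(M,N)$ is feasible for \eq{dual}, we can use $v=\varphi(x)^\ast M\varphi(x)$ and $w=\varphi(x)^\ast N\varphi(x)$ in \eq{persp} and integrate, to get
\begin{equation}
\label{eq:weak}
D(p\|q)\geqslant\tr[M\Sigma_p]+\tr[N\Sigma_q].
\end{equation}
Since $\varphi(x)\varphi(x)^\ast\in\widehat{\mathcal K}$, this applies to all pairs feasible for \eq{SOS}, and thus $D^{\rm OPT}\geqslant D^{\rm SOS}$. \eq{weak} is also one half of part (c). The other half, which is not needed for (a) or (b), is shown in Appendix~\ref{app:dual}.

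\paragraph{SOS and quantum bounds.}
If $V-I\in\mathcal V^\perp$ and $rM+N\preccurlyeq f(r)V$, then, for all $\Sigma\in\widehat{\mathcal K}$,
\[
\tr[\Sigma(rM+N)]\leqslant f(r)\tr[\Sigma V]=f(r)\tr[\Sigma]=f(r).
\]
Hence $D^{\rm SOS}\geqslant D^{\rm QT}$. The choice $V=I$ and part (a) give $D^{\rm QT}\geqslant D_{\max}$.

\paragraph{Maximal and standard divergences.}
The remaining inequality $D_{\max}\geqslant D_{\rm standard}$ is quoted in~\cite{bach} from~\cite[Prop.~4.1]{hiaimosonyi}. We do not need to import it: in Appendix~\ref{app:standard}, we obtain from part (a) a feasible pair for $\Phi_I$ whose value is $D_{\rm standard}$.

\section{Bounds on $f$-partition functions}
\label{sec:partition}

Let $H\in\Hd$ and $B=\Sigma_q$. The $f$-partition function and its relaxations are
\[
C_q(H)=\sup_{p\ {\rm probability\ measure}}\ \tr[H\Sigma_p]-D(p\|q),\qquad C_B^{\bullet}(H)=\sup_{A\in\widehat{\mathcal K}}\ \tr[HA]-D^{\bullet}(A\|B),
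\]
where $\bullet$ stands for OPT, SOS or QT. For a probability measure $p$ we have $\Sigma_p\in\widehat{\mathcal K}$, and thus part (b) gives the upper bounds of~\cite{bach}:
\[
C_q(H)\leqslant C_B^{\rm OPT}(H)\leqslant C_B^{\rm SOS}(H)\leqslant C_B^{\rm QT}(H).
\]

\section{Conclusion}

We have obtained the closed form and the ordering of the relaxations of~\cite{bach} from one tangent inequality. Table~\ref{tab:summary} compares the tools used for each step.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
Step & In~\cite{bach} & Here\\
\hline
$\Phi_V\leqslant\tr[VQ]$ & A feasible matrix-valued measure & Its eigenvector form, \eq{upper}\\
\hline
$\Phi_V\geqslant\tr[VQ]$ & Strong duality, discretization of & A subgradient and\\
& measures, operator Jensen inequality & one plane rotation\\
\hline
Maximizers & Gradients of spectral functions & Equality in \eq{upper}\\
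\hline
$D_{\max}\geqslant D_{\rm standard}$ & Quoted from~\cite{hiaimosonyi} & Consequence of part (a)\\
\hline
\end{tabular}
\end{center}
\vspace*{-.4cm}
\caption{Ingredients of the two proofs.\label{tab:summary}}
\end{table}

Two questions are natural. (1) Our proof of part (a) uses the convexity of $f$ only for matrices of size at most $d+1$, while the identity forces it for size $d$. Can an equally short argument avoid the extra dimension? (2) Does the approach extend to the infinite-dimensional features of kernel methods, where the existence of a subgradient requires more care?

\appendix

\section{Proof of Lemma~\ref{lemma:tangent}}
\label{app:lemma}

We place $r$ on a new coordinate next to $T$, and rotate this coordinate slightly towards a test vector.

For a matrix $Y\succ0$ of size $d+1$, let $Y_{11}$ be its upper-left $d\times d$ block. With $J=\Diag(I,-1)$, the matrix $\frac12(Y+JYJ)$ is block diagonal with first block $Y_{11}$, and operator convexity gives $f\big(\frac12(Y+JYJ)\big)\preccurlyeq\frac12\big(f(Y)+Jf(Y)J\big)$. The upper-left block of this inequality is $f(Y_{11})\preccurlyeq f(Y)_{11}$ (this is the argument of~\cite{davis}). Since $W\succcurlyeq0$, \eq{sub} with $X=Y_{11}$ then implies
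\begin{equation}
\label{eq:block}
\tr\big[W\big(f(Y)_{11}-f(T)\big)\big]-\tr\big[M(Y_{11}-T)\big]\geqslant0.
\end{equation}

Fix $r>0$ and a unit vector $z\in\cb^d$, and let $P=zz^\ast$. For $\eps\in(0,1)$ and $s=\sqrt{2\eps-\eps^2}$, we take
\[
Y=U\begin{pmatrix}T&0\\0&r\end{pmatrix}U^\ast,\qquad\mbox{where }\ U=\begin{pmatrix}I-\eps P&sz\\-sz^\ast&1-\eps\end{pmatrix}.
\]
The matrix $U$ is the rotation with cosine $1-\eps$ in the plane spanned by $z$ and the new coordinate. It is unitary, so that $f(Y)=U\Diag(f(T),f(r))U^\ast$. We have $Y_{11}=(I-\eps P)T(I-\eps P)+s^2rP$, and the same formula gives $f(Y)_{11}$ from $f(T)$ and $f(r)$. Both are quadratic polynomials in $\eps$:
\begin{align*}
Y_{11}-T&=\eps\big(2rP-PT-TP\big)+O(\eps^2),\\
f(Y)_{11}-f(T)&=\eps\big(2f(r)P-Pf(T)-f(T)P\big)+O(\eps^2).
\end{align*}
By the definition of $N$ in \eq{N}, \eq{block} becomes
\[
2\eps\,z^\ast\big(f(r)W-rM-N\big)z+O(\eps^2)\geqslant0.
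\]
Dividing by $\eps$ and letting $\eps\to0^+$ proves the lemma.\hfill\BlackBox

\paragraph{Expression of the maximizers.}
Theorem~\ref{th:main} does not require a formula for $M$, but the one from~\cite{matsumoto,bach} is easily recovered. For any maximizer of \eq{white} with $T\succ0$, let $S(r)=f(r)W-rM-N\succcurlyeq0$. Equality in \eq{upper} forces $e_i^\ast S(\lambda_i)e_i=0$, and hence $S(\lambda_i)e_i=0$. Thus $r\mapsto e_i^\ast S(r)e_j$ vanishes at $\lambda_i$ and $\lambda_j$. If $\lambda_i=\lambda_j$, its derivative vanishes there too, because for every $e$ in this eigenspace, $r\mapsto e^\ast S(r)e$ is minimal at $\lambda_i$. With the usual notation for divided differences, we get
\[
e_i^\ast Me_j=f[\lambda_i,\lambda_j]\,e_i^\ast We_j,\qquad N=Wf(T)-MT.
\]
For $r$ outside the spectrum of $T$, it follows that $e_i^\ast S(r)e_j=(r-\lambda_i)(r-\lambda_j)f[\lambda_i,\lambda_j,r]\,e_i^\ast We_j$. Lemma~\ref{lemma:tangent} thus expresses the positivity of the Kraus matrices $(f[\lambda_i,\lambda_j,r])_{i,j}$, which is classically derived from second derivatives of matrix functions (see~\cite{kraus,heinavaara}).

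\section{Comparison with the standard divergence}
\label{app:standard}

We show that $D_{\rm standard}(A\|B)\leqslant\Phi_I(A,B)=D_{\max}(A\|B)$. By taking limits, we may assume $A,B\succ0$.

As in~\cite{petz}, we consider the operators $L_A:X\mapsto AX$ and $R_B:X\mapsto XB$ on $\cb^{d\times d}$, equipped with $\langle X,Y\rangle=\tr[X^\ast Y]$. They have the common orthonormal eigenvectors $u_iv_j^\ast$, with eigenvalues $\alpha_i$ and $\beta_j$. For the positive rank-one operator $\mathbf V:X\mapsto\langle I,X\rangle I$, we thus have
\[
\tr[\mathbf VQ(L_A,R_B)]=\langle I,Q(L_A,R_B)I\rangle=D_{\rm standard}(A\|B).
\]
By \mysec{closed} in dimension $d^2$, this value equals $\tr[\mathbf ML_A]+\tr[\mathbf NR_B]$ for some self-adjoint $\mathbf M,\mathbf N$ with $r\mathbf M+\mathbf N\preccurlyeq f(r)\mathbf V$ for all $r>0$. Define $M,N\in\Hd$ by $\tr[MX]=\tr[\mathbf ML_X]$ and $\tr[NX]=\tr[\mathbf NR_X]$ for all $X\in\Hd$. It remains to check that $(M,N)$ is feasible for $\Phi_I$.

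For $P=zz^\ast$ with $\|z\|=1$, consider the orthogonal projections $\Pi_0=L_PR_P$, $\Pi_1=L_PR_{I-P}$ and $\Pi_2=L_{I-P}R_P$. They map $I$ to $P$, $0$ and $0$, so that $\tr[\mathbf V\Pi_0]=1$ and $\tr[\mathbf V\Pi_1]=\tr[\mathbf V\Pi_2]=0$. For $k\in\{1,2\}$, we get $r\tr[\mathbf M\Pi_k]+\tr[\mathbf N\Pi_k]\leqslant0$ for all $r>0$, and thus both traces are non-positive. Since $L_P=\Pi_0+\Pi_1$ and $R_P=\Pi_0+\Pi_2$, we obtain, as required,
\[
z^\ast(rM+N)z=\tr[(r\mathbf M+\mathbf N)\Pi_0]+r\tr[\mathbf M\Pi_1]+\tr[\mathbf N\Pi_2]\leqslant f(r).
\]

\section{Dual formulation of the exact bound}
\label{app:dual}

We finish the proof of part (c) by a standard finite-dimensional argument (Carath\'eodory's theorem is used similarly in~\cite[Section~4.1]{matsumoto}). Let $\mathcal E\subset\Hd\times\Hd\times\rb$ be the convex cone of triples $(A,B,t)$ such that, for finitely many $x_k\in\X$ and $a_k,b_k\geqslant0$,
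\[
A=\sum_ka_k\varphi(x_k)\varphi(x_k)^\ast,\qquad B=\sum_kb_k\varphi(x_k)\varphi(x_k)^\ast,\qquad t\geqslant\sum_k\bar f(a_k,b_k).
\]
By Carath\'eodory's theorem, $2d^2+1$ terms suffice. The weights are bounded by $\tr[A]$ and $\tr[B]$, the set $\varphi(\X)$ is compact, and $\bar f$ is lower semicontinuous, so extracting subsequences shows that $\mathcal E$ is closed. It is therefore the epigraph of a closed sublinear function $\Delta\geqslant0$ with $\Delta(0,0)=0$. The measures $p=\sum_ka_k\delta_{x_k}$ and $q=\sum_kb_k\delta_{x_k}$ satisfy $D(p\|q)\leqslant\sum_k\bar f(a_k,b_k)$ by sublinearity of $\bar f$, and thus $D^{\rm OPT}\leqslant\Delta$.

A closed proper sublinear function is the supremum of its linear minorants~\cite[Corollary~13.2.1]{rockafellar}. If $(A,B)\mapsto\tr[MA]+\tr[NB]$ is such a minorant of $\Delta$, then
\[
\varphi(x)^\ast(rM+N)\varphi(x)\leqslant\Delta\big(r\varphi(x)\varphi(x)^\ast,\varphi(x)\varphi(x)^\ast\big)\leqslant f(r),
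\]
so that $(M,N)$ is feasible for \eq{dual}. Hence the value of \eq{dual} is at least $\Delta(A,B)\geqslant D^{\rm OPT}(A\|B)$. By \eq{weak}, it is also at most $D^{\rm OPT}(A\|B)$.

\end{document}
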